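# Online Similarity Prediction on Known and Unknown Graphs with Near-Optimal Mistakes in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online similarity prediction on a graph, a learner receives pairs of vertices and must guess whether they share a hidden class. Earlier algorithms are either accurate or fast. Mistake bounds nearly linear in the cut-size have required polynomial time per round, while the known polylogarithmic-time algorithm has a bound quadratic in the cut-size. We remove this trade-off. On a known $n$-vertex graph with resistance-weighted cut-size $\varphi$, our algorithm makes $O(\varphi\log^2 n)$ expected mistakes in polylogarithmic amortized time per round. On an unknown graph revealed by paths, it makes $O(|\Phi|\log^2 n)$ mistakes for cut-size $|\Phi|$, where the previous bound was $O(|\Phi|^4\log n)$. Apart from reading the path, it is equally fast there. The algorithm tolerates corrupted feedback and an adversary who sees its entire state. Our main tool is a data structure that sketches adaptively chosen averages of vectors.

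## 1 Introduction

A network often carries information about which of its members belong together. In many applications the only available supervision concerns pairs: two accounts turn out to be in the same community, or they do not. The networks are large, and sometimes they can only be explored a little at a time. A useful predictor must therefore err rarely, and it cannot afford to process the whole network in each round.

Gentile, Herbster and Pasteris [7] formalized this problem in the mistake-bound model. For a known graph they gave a Matrix Winnow algorithm that is nearly optimal but takes cubic time per round. They also gave a Matrix Perceptron that is exponentially faster, but whose bound is quadratic in the cut-size. For an unknown graph, where each pair arrives with a connecting path, their bound is quartic. This leaves open whether near-optimal accuracy is compatible with polylogarithmic time in either model.

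**Our results.** We show that it is compatible in both. In the table, $\Phi$ is the set of edges joining different classes, $\varphi$ is the sum of their effective resistances, and $\ell$ is the length of the revealed path. Feedback is noise-free, and the bounds for known graphs are in expectation.

| Graph | Algorithm | Mistakes | Time per round |
|---|---|---|---|
| known | Matrix Winnow [7] | $O(\varphi\log^3n)$ | $O(n^3)$ |
| known | log-determinant [17], run on the tree of [7] | $O(\varphi\log^2n)$ | polynomial |
| known | Matrix Perceptron [7] | $O(\varphi^2\log^4n)$ | $O(\log^2n)$ |
| known | **Theorem 7** | $O(\varphi\log^2n)$ | $\operatorname{polylog}n$, amortized |
| unknown | $r$-norm Perceptron [7] | $O(\lvert\Phi\rvert^4\log n)$ | $O(n^2)$ |
| unknown | **Theorem 6** | $O(\lvert\Phi\rvert\log^2n)$ | $O(\ell)+\operatorname{polylog}n$, amortized |

The number of classes is arbitrary and does not enter our bounds. The algorithm needs no estimate of the cut-size. Each corrupted answer costs only logarithmically many further mistakes.

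We abandon matrix updates. Instead, items hold mass on tokens, and items reported similar average their holdings. Exact holdings soon become too large to store. Standard sketches are not safe, because the learner's own errors determine what is averaged next. We build a sketch that may overstate the entropy gained by averaging, but only by $O(\log\log n)$ per vector averaged. We then design a learner that saves up its evidence until averaging gains more than this error.

**Related work.** Online prediction of cuts and partitions has been studied through semidefinite methods [6, 9]. Herbster, Pasteris and Tse [11] treat general side information, and Liu et al. [17] remove a logarithmic factor with a log-determinant regularizer. All of these algorithms maintain dense matrices. Pasteris et al. [19] study how cluster sizes govern the difficulty of similarity prediction. Our treatment of known graphs uses the standard linearization of a random spanning tree [5, 10].

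Several of our tools have earlier sources:

- Averaging along pairs comes from the cut-matching game [13], and its entropy analysis from [12].
- Our rebuilding schedule is that of Bentley and Saxe [2]. Braverman et al. [3] showed that such merge-and-reduce schemes resist adaptive inputs, unlike linear sketches [8].
- We use coordinated sampling [4], truncated random walks [20], and the contraction argument familiar from $\ell_1$ embeddings [21].
- The doubly logarithmic loss in Lemma 9 resembles the loss in the strong functional representation lemma [15].
- Section 4.2 uses the girth argument of greedy spanners [1], and Section 5 uses Winnow-style promotions [16].

We begin with the problem in which there is no graph, since the graph models will reduce to it.

## 2 Similarity prediction without a graph

**Preliminaries.** A *labeling* $y$ assigns a class $y_i$ to each item $i$. On each trial the learner receives a pair $(i,j)$, predicts *similar* or *dissimilar*, and receives feedback. The trial is *corrupted* with respect to $y$ if the feedback disagrees with $y$. We write $M$ for the number of mistakes.

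The adversary sees the learner's state and all coins tossed so far. Our high-probability bounds hold for all labelings simultaneously, so the labeling may even be chosen after the game. Running times count arithmetic operations and draws of uniform random numbers.

Throughout, $N\ge2$ is a parameter bounding the number of mistakes, and $\Lambda=C\lceil\log_2N\rceil$ for a sufficiently large absolute constant $C$.

**Definition 1.** An *$(\alpha,\beta)$-learner* is an algorithm whose state changes only on mistakes and which, against any adversary, satisfies the following with probability at least $1-\Lambda^{O(1)}2^{-\Lambda}$. As long as $M\le N$:

1. Each prediction takes time $\Lambda^{O(1)}$, and all updates together take time $M\Lambda^{O(1)}$.
2. For every labeling, $M\le\alpha B+\beta L$. Here $B$ counts the distinct items that occur in mistaken trials, and $L$ counts the mistaken trials that are corrupted.

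**Theorem 2.** *There is an $(O(1),O(\log N))$-learner.*

Without corruption, union–find makes fewer than $B$ mistakes. A single false merge, however, can ruin two entire classes. Theorem 2 is a substitute for union–find in which the damage per corruption is logarithmic. We prove it in the next two sections.

## 3 Averaging against an adaptive adversary

Consider a pool of *registers*, each owning a private block of $k$ *tokens*. Register $v$ has an *exact vector* $Y_v$, indexed by all tokens, which starts as the indicator of its block. Registers are either *ordinary* or *spare*. Put $\rho=(\ln\Lambda)/\Lambda$.

The operation $\mathrm{mix}(S)$ acts on a nonempty set $S$ of ordinary registers. It takes a spare register $v^*$, used for this operation only, and sets the exact vector of every register in $S\cup\{v^*\}$ to

$$\frac1{1+\rho}\Bigl(\frac1{|S|}\sum_{v\in S}Y_v+\rho\,Y_{v^*}\Bigr).$$

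This is a weighted mean, where ordinary registers have weight $1$ and $v^*$ has weight $\rho|S|$. Exact vectors have entries in $[0,1]$ that sum to $k$.

Exact vectors are never computed. For each register we store a *sketch* $X_v$, which is a set of tokens identified with its indicator vector. Initially it is the register's block. Algorithm 1 rewrites some sketches after each operation. The exact vector *of a sketch* is that of its register when the sketch is written.

> **Algorithm 1: Rebuilding after operation $t$** (parameter $\varepsilon$)
>
> Let $2^\nu$ be the largest power of two dividing $t$, and let $t^-=t-2^\nu$.
>
> 1. Draw fresh independent thresholds $\xi_c$, uniform on $(0,1]$, for the tokens $c$ as they are needed.
> 2. Starting from the sketches as they stood after operation $t^-$, replay operations $t^-+1,\dots,t$. After each one, set to zero every entry $c$ of the new vector that is below $\varepsilon\rho\xi_c/2$.
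> 3. Rewrite the sketch of every register touched by these operations as the set of tokens $c$ whose final entry is at least $\xi_c$.

For nonnegative vectors define the entropy and the overlap by

$$\mathsf H(z)=\sum_cz_c\ln\frac1{z_c},\qquad \operatorname{ov}(z,z')=\sum_c\min\{z_c,z'_c\}.$$

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every integer $u\ge\Lambda$ there are $k,1/\varepsilon\le u^{O(1)}$ such that the statements below hold at all times, with probability at least $1-2^{-\Lambda}$. The operations $\mathrm{mix}(S_1),\mathrm{mix}(S_2),\dots$ may be chosen adaptively, provided that they use at most $2^\Lambda$ registers and $W=\sum_t|S_t|<2^\Lambda$.*

*(a) Every sketch has between $0.9k$ and $1.1k$ tokens.*

*(b) Let $\mathcal A,\mathcal B$ be lists of sketches, written at any times, with $|\mathcal A|+|\mathcal B|\le u$. Then*

$$\operatorname{ov}\Bigl(\sum_{\mathcal A}X,\sum_{\mathcal B}X\Bigr)\le\operatorname{ov}\Bigl(\sum_{\mathcal A}Y,\sum_{\mathcal B}Y\Bigr)+k,$$

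*where the right-hand side sums the corresponding exact vectors.*

*(c) Let $\bar X_t$ be the mean of the sketches of $S_t$ just before operation $t$, and let $Q$ ordinary registers have been mixed. Then*

$$\sum_t|S_t|\,\mathsf H(\bar X_t)\le C_0k\,(\Lambda Q+W\ln\Lambda).$$

*(d) Ordinary registers are rewritten at most $\Lambda W$ times in total, and the total time is $Wu^{O(1)}$.*

The guarantee is one-sided. Overlap between sketches certifies overlap between exact vectors, but equal exact vectors may have disjoint sketches. Part (c) limits the harm of this second possibility: the apparent entropy gain exceeds its budget by only $O(k\ln\Lambda)$ per register mixed. The proof is in Appendix A.1.

## 4 Efficient similarity prediction over items

### 4.1 Learning from averages

Mixing two registers gains only $O(k)$ entropy, which the error term in Theorem 3(c) would swamp. We therefore mix polylogarithmically many registers at once. Set

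$$\Delta=4\lceil\Lambda^{8C_0}\rceil,\qquad s=\Delta\Lambda,\qquad u=100s.$$

Each item $i$ has $s$ registers $(i,\sigma)$, one in each *layer* $\sigma$. All layers share one copy of the structure in Theorem 3.

Evidence that is waiting to be used is kept in *links*. A link between $(i,\sigma)$ and $(j,\sigma)$ has a *share* at each end. Its share at $i$ is a subset of $X_{j\sigma}$, and its share at $j$ is a subset of $X_{i\sigma}$. The shares at $(i,\sigma)$ are disjoint, and their union is the *table* $U_{i\sigma}$.

> **Algorithm 2: Learning from averages**
>
> On a pair $(i,i)$, predict similar and do not update. On a pair $i\ne j$, layer $\sigma$ votes similar iff
> $$|X_{j\sigma}\setminus U_{i\sigma}|\le 3k/4\quad\text{or}\quad|X_{i\sigma}\setminus U_{j\sigma}|\le3k/4.$$
> Predict by majority. On a mistake:
>
> 1. *If the feedback is similar,* create a link in each layer that voted dissimilar, with share $X_{j\sigma}\setminus U_{i\sigma}$ at $i$ and share $X_{i\sigma}\setminus U_{j\sigma}$ at $j$. If some register now has $\Delta$ links, *fire* one such register as follows. Let $S$ be the other ends of its links. Delete, in all layers, the links created by the same $\Delta$ trials, and call $\mathrm{mix}(S)$.
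> 2. *If the feedback is dissimilar,* then in every layer remove $X_{j\sigma}$ from the shares at $i$ and $X_{i\sigma}$ from the shares at $j$. Delete each link with a share of size below $k/2$.
> 3. Count this mistake for $i$ and for $j$. Whenever an item's count reaches a multiple of $u$, *refresh* it by calling $\mathrm{mix}(\{v\})$ on each of its $s$ registers $v$.
>
> Whenever a sketch is rewritten, delete all links at its register.

The layers are what make corruption cheap. A mistake supplies evidence to at least half of them, but it takes part in at most one firing.

**Proposition 4.** *Algorithm 2 is a $(\Lambda^{O(1)},O(\Lambda/\ln\Lambda))$-learner.*

### 4.2 Removing the cost per item

The large first coefficient in Proposition 4 can be removed at the price of its logarithm. Given an $(\alpha,\beta)$-learner, set $b=\lceil\alpha\rceil$, $d=20b$ and $h=2\lceil\log_2d\rceil$.

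Take $m=\Theta(b\Lambda)$ independent random functions $g_1,\dots,g_m$ from items to $\{1,\dots,b\}$. An item's values are drawn at its first mistake. Run $mb$ independent copies of the given learner, indexed by pairs $(z,a)$ with $z\le m$ and $a\le b$. Also maintain a graph $\Gamma$ on the items, initially empty.

> **Algorithm 3: Removing the cost per item**
>
> On a pair $(i,j)$, run a breadth-first search in $\Gamma$ from each endpoint, up to depth $h$. Stop each search once it has found $d$ items.
>
> 1. *If some search finds fewer than $d$ items,* predict similar iff it found the other endpoint. After a mistaken "similar", delete the edges of the path found. After a mistaken "dissimilar", insert the edge $\{i,j\}$.
> 2. *Otherwise,* the *delegate* of an endpoint in copy $(z,a)$ is the first item $v$ of its search with $g_z(v)=a$, if there is one. Each copy in which both delegates exist votes with its prediction on them. Predict by majority. On a mistake, update the copies that voted wrongly. For each voting copy, charge $1/(mb)$ to every edge of each of the two search paths to its delegates. Delete each edge whose accumulated charge is at least $2h$.

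**Proposition 5.** *If $2\le\alpha\le\Lambda^{O(1)}$ and $\beta\ge1$, then Algorithm 3 turns an $(\alpha,\beta)$-learner into an $(O(1),O(\beta\log\alpha))$-learner.*

Propositions 4 and 5 are proved in Appendix A.2. Together they give Theorem 2, because $(\Lambda/\ln\Lambda)\cdot\log\Lambda^{O(1)}=O(\Lambda)$.

## 5 The unknown and known graph cases

Let $G=(V,E)$ be connected with $n$ vertices. For a labeling $y$ of $V$, let $\Phi^G(y)$ be the set of edges whose endpoints have different classes. In the *unknown graph* model of [7], the learner initially knows only $V$. Each pair arrives with a path of $G$ joining its two vertices, chosen by the adversary. We may assume that the path is simple.

### 5.1 Algorithm and analysis

We group vertices into *cells*, which are vertex-disjoint paths of $G$, and use the cells as items. A vertex outside all cells is *free*. Every vertex has a weight, initially $1/(2n)$. Let $A$ be the learner of Theorem 2, with coefficients $\alpha,\beta\ge1$, and let $\gamma=1/(52\alpha)$.

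> **Algorithm 4: Similarity prediction on a graph**
>
> 1. Walk from $i$ along the given path, collecting free vertices, until one of the following occurs.
>    - (a) The walk meets a cell. This is the *cell of $i$*, and the collected vertices are the *tail of $i$*.
>    - (b) The collected weight reaches $1$. The collected vertices become a new cell, which is the cell of $i$. The tail is empty.
>    - (c) The path is exhausted. The whole path is the tail.
> 2. In case (c), predict similar. Otherwise walk from $j$ in the same way, and predict as $A$ does on the two cells.
> 3. On a mistake, update $A$ if it was consulted. Multiply by $1+\gamma$ the weight of each vertex that lies in a tail, or in a non-singleton cell of $i$ or $j$.
> 4. If a non-singleton cell now has weight at least $4$, replace it by its weighted median vertex and the nonempty parts on either side. These new cells are new items for $A$.

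**Theorem 6.** *Let $N\ge n$. Against any adversary, with probability at least $1-1/N$, Algorithm 4 satisfies the following as long as $M\le N$. For every labeling $y$,*

$$M=O\bigl((|\Phi^G(y)|\log n+L(y))\log N\bigr),$$

*where $L(y)$ is the number of trials corrupted with respect to $y$. A round whose path has length $\ell$ takes time $O(\ell)+\operatorname{polylog}N$. This bound is worst-case for the prediction and amortized for the update.*

If $G$ is known, we first draw a uniformly random spanning tree and list the vertices in depth-first order. We treat this list as a path graph and make it a single initial cell. No vertex is ever free, so no walks are needed.

**Theorem 7.** *Let $G$ be known, let $y$ be fixed before the tree is drawn, and put $\varphi=\sum_{(i,j)\in\Phi^G(y)}R^G_{i,j}$, where $R^G_{i,j}$ is the effective resistance. Let $N\ge n$. On any adaptively chosen sequence of at most $N$ trials, at most $L$ of them corrupted,*

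$$\mathbb E[M]=O\bigl((\varphi\log n+L)\log N\bigr).$$

*After the tree is drawn, initialization takes time $O(n)$, and with probability at least $1-1/N$ the amortized time per round is $\operatorname{polylog}N$.*

Without noise, the number of trials can be unlimited. Store every pair on which a mistake occurred, and answer repetitions from memory. Then $M\le n^2$, so we may take $N=n^2$. This gives the entries in the table of Section 1.

**Remark.** Theorem 7 is within $O(\log^2n)$ of the lower bound for every graph in [7, Proposition 1], up to that bound's additive term for the number of classes. On a path, hiding one cut edge in each of $|\Phi|$ equal intervals forces $\Omega(|\Phi|\log(n/|\Phi|))$ mistakes by binary search. For $|\Phi|\le n^{0.99}$, the worst-case gap is thus one logarithm. We do not know whether it can be closed in polylogarithmic time, or whether the algorithm can be derandomized. The exponent in our running time is large, and we have not tried to optimize it.

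## A Proofs

### A.1 Missing proofs from Section 3

We use two standard inequalities [14, Lemma 6.3 and Theorem 4.12]. Let $F$ be convex and increasing on $[0,\infty)$, and let $\varsigma_c$ be independent uniform signs.

- *Symmetrization.* For independent bounded random functions $f_c$,
$$\mathbb EF\Bigl(\sup_x\Bigl|\sum_c(f_c(x)-\mathbb Ef_c(x))\Bigr|\Bigr)\le\mathbb EF\Bigl(2\sup_x\Bigl|\sum_c\varsigma_cf_c(x)\Bigr|\Bigr).$$
- *Contraction.* For a bounded set $K$ of vectors and a $1$-Lipschitz function $\psi$ with $\psi(0)=0$,
$$\mathbb EF\Bigl(\sup_{z\in K}\Bigl|\sum_c\varsigma_c\psi(z_c)\Bigr|\Bigr)\le\mathbb EF\Bigl(2\sup_{z\in K}\Bigl|\sum_c\varsigma_cz_c\Bigr|\Bigr).$$

For a matrix $Z$ with entries in $[0,1]$, define its *rounding* by $Z^+_{vc}=[Z_{vc}\ge\xi_c]$. The columns of $Z^+$ are independent, $\mathbb EZ^+=Z$, and rows with entries in $\{0,1\}$ are unchanged.

**Lemma 8.** *Let $Z$ have $R$ rows, each summing to at most $2k$. Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $0<\varepsilon\le1$. With probability at least $1-2Re^{-\varepsilon^2k/128}$,*

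$$\Xi:=\sup_{\|x\|_1\le1}\Bigl|\sum_c\psi((x^\top Z^+)_c)-\mathbb E\sum_c\psi((x^\top Z^+)_c)\Bigr|\le\varepsilon k.$$

*Proof.* Let $\lambda=\varepsilon/64$, and apply symmetrization and then contraction. A linear function on the $\ell_1$ ball is maximized at a vertex, so

$$\mathbb Ee^{\lambda\Xi}\le\mathbb E\exp\Bigl(4\lambda\max_v\Bigl|\sum_c\varsigma_cZ^+_{vc}\Bigr|\Bigr)\le2\sum_v\prod_c\bigl(1+Z_{vc}(\cosh4\lambda-1)\bigr)\le2Re^{32k\lambda^2}.$$

Markov's inequality gives the claim. ∎

**Lemma 9.** *Let $Z$ have at most $k2^\Lambda$ columns and row sums in $[0.9k,1.1k]$. Suppose that all rows outside a set $J$ have entries in $\{0,1\}$. For every probability vector $\pi$ on the rows,*

$$\mathbb E\,\mathsf H(\pi^\top Z^+)+\sum_v\pi_v\mathsf H(Z_v)-\mathsf H(\pi^\top Z)\le O(k)\Bigl(\frac1\Lambda+\pi(J)\ln\Lambda\Bigr).$$

*Proof.* Write $\eta(z)=z\ln(1/z)$, and fix a column with entries $z_v$. Let $q(\xi)=\pi\{v:z_v\ge\xi\}$ and $p=\int_0^1q=\sum_v\pi_vz_v$. For any probability density $\mu$ on $(0,1]$, Gibbs' inequality gives $\int q\ln(p\mu/q)\le0$. The column therefore contributes

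$$\int_0^1\eta(q)+\sum_v\pi_v\eta(z_v)-\eta(p)\le\sum_v\pi_v\int_0^{z_v}\ln\frac1{z_v\mu(\xi)}\,d\xi.$$

Choose the density

$$\mu(\xi)=1-\frac1\Lambda+\frac1{\Lambda\,\xi\,(1+\ln(1/\xi))^2}.$$

If $z_v\in\{0,1\}$, the last integral is at most $2z_v/\Lambda$. In general, keep only the last term of $\mu$ and use $\xi\le z_v$. The mean of $1+\ln(1/\xi)$ on $(0,z_v]$ is $2+\ln(1/z_v)$, so Jensen's inequality bounds the integral by

$$z_v\bigl(\ln\Lambda+2\ln(2+\ln(1/z_v))\bigr).$$

Now sum over columns. A second use of Jensen's inequality gives

$$\sum_cZ_{vc}\ln\Bigl(2+\ln\frac1{Z_{vc}}\Bigr)\le\|Z_v\|_1\ln\Bigl(2+\ln\frac{k2^\Lambda}{\|Z_v\|_1}\Bigr)\le1.1k\ln(3+\Lambda).$$

So each row in $J$ contributes $\pi_v\cdot O(k\ln\Lambda)$, and each other row contributes $\pi_v\cdot O(k/\Lambda)$. ∎

**Proof of Theorem 3.** Set $\varepsilon=1/(40u^2\Lambda)$ and $k=\lceil1000\Lambda/\varepsilon^2\rceil$. For an interval $I=(a,a']$ of operations, let $Z^I$ be the matrix obtained by applying these operations, without truncation, to the sketches present after operation $a$.

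We first record a consequence of the schedule. Every rebuild at a time in $(t^-,t]$ replays only operations in $(t^-,t]$. Hence a sketch present after operation $t$ was either written at $t$ or already present after $t^-$. Iterating, it is an initial block or was written at one of the times $t,t^-,(t^-)^-,\dots$. We call these at most $\Lambda$ positive times the *chain* of $t$.

*One rebuild.* Condition on everything before the thresholds at time $t$ are drawn, and suppose that (a) has held so far. Let $Z$ consist of the rows of $Z^{(t^-,t]}$ for the touched registers, together with all earlier sketches and all initial blocks. It has at most $2^{2\Lambda}$ rows. Let $X$ be the same matrix with the new sketches in place of the unrounded rows.

Truncation lowers entry $c$ of any intermediate vector by at most $\varepsilon\xi_c$. This follows by induction, since the spare register carries no error and

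$$\frac{\varepsilon\xi_c}{1+\rho}+\frac{\varepsilon\rho\xi_c}2\le\varepsilon\xi_c.$$

Thus $X_{vc}$ differs from $Z^+_{vc}$ only if $\xi_c\le Z_{vc}<(1+\varepsilon)\xi_c$, which has probability at most $\varepsilon Z_{vc}$. Also, an intermediate entry whose untruncated value is $z$ survives with probability at most $2z/(\varepsilon\rho)$. By Chernoff bounds, each of the following fails with probability at most $e^{-\varepsilon k/2}$ for a given row or intermediate vector:

- the row satisfies $\|X_v-Z_v^+\|_1\le3\varepsilon k$;
- the intermediate vector has at most $5k/(\varepsilon\rho)$ nonzero entries.

Apply Lemma 8 with $\psi(z)=|z|$ and with $\psi=\tilde\eta/\Lambda$. Here $\tilde\eta(z)=z\min\{\ln(1/z),\Lambda\}$ on $[0,1]$, and $\tilde\eta=0$ elsewhere. This function is $\Lambda$-Lipschitz, and $0\le\eta-\tilde\eta\le e^{-\Lambda}$ on $[0,1]$. For all $v$, all $x$ and all probability vectors $\pi$, we obtain

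$$\bigl|\,\|X_v\|_1-\|Z_v\|_1\bigr|\le4\varepsilon k,\tag{1}$$

$$\|x^\top X\|_1\ge\|x^\top Z\|_1-4\varepsilon k\|x\|_1,\tag{2}$$

$$\mathsf H(\pi^\top X)\le\mathbb E\,\mathsf H(\pi^\top Z^+)+O(k/\Lambda).\tag{3}$$

Inequality (2) uses $\mathbb E\|x^\top Z^+\|_1\ge\|x^\top Z\|_1$. The error in (3) is at most $4\varepsilon k\Lambda+k(2/e)^\Lambda$.

By the choice of $k$, a union bound over the fewer than $2^\Lambda$ rebuilds gives total failure probability at most $2^{-\Lambda}$. The rest of the proof is deterministic. In particular, $x$ and $\pi$ may depend on later operations.

*Part (a).* Each unrounded row is a convex combination of sketches present after $t^-$. By (1) and induction along the chain, all sketch sizes lie within $4\varepsilon k\Lambda\le k/10$ of $k$. This also justifies the supposition above.

*Part (b).* Let $X$ now list all sketches ever written, and let $Y$ list their exact vectors. Let $x$ record multiplicities in $\mathcal A$ minus multiplicities in $\mathcal B$, so that $\|x\|_1\le u$.

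Let $t$ be the latest time at which a sketch in the support of $x$ was written. Replace the sketches written at $t$ by their unrounded rows. By (2), this raises $\|x^\top X\|_1$ by at most $4\varepsilon ku$.

Each unrounded row is a convex combination of sketches present after $t^-$, and the exact vectors satisfy the same relation. We thus obtain a new coefficient vector, supported on earlier sketches, with $\ell_1$ norm at most $u$ and the same value of $x^\top Y$.

Repeat until only initial blocks remain, for which sketch and exact vector coincide. Every time encountered lies in one of at most $u$ chains, so there are at most $u\Lambda$ steps. For the original $x$, therefore,

$$\|x^\top Y\|_1\le\|x^\top X\|_1+4\varepsilon ku^2\Lambda=\|x^\top X\|_1+k/10.$$

The total size of the listed sketches exceeds the total mass of their exact vectors by at most $4\varepsilon k\Lambda u\le k/10$. Part (b) follows from the identity $2\operatorname{ov}(z,z')=\|z\|_1+\|z'\|_1-\|z-z'\|_1$.

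*Part (c).* Consider the dyadic subintervals of $(0,2^\Lambda]$, cut off at the present time. Let $w_v$ be the weight of register $v$, and put

$$\Psi(I)=\sum_vw_v\mathsf H(Z^I_v).$$

Registers untouched in $I$ contribute zero. By concavity, $\Psi(\{t\})\ge|S_t|\mathsf H(\bar X_t)$. For the whole interval, $Z^I$ consists of the exact vectors, each of entropy at most $k\Lambda$. Hence

$$\Psi(\text{whole interval})\le k\Lambda(Q+\rho W)=k(\Lambda Q+W\ln\Lambda).\tag{4}$$

Let $I$ have nonempty halves $I'$ and $I''$, which touch the sets of registers $J'$ and $J''$. The rebuild at the end of $I'$ replays exactly $I'$. It turns $Z=Z^{I'}$ into the matrix $X$ of current sketches.

Let $P$ be the row-stochastic matrix of the operations in $I''$. Then $Z^I=PZ$ and $Z^{I''}=PX$. Moreover, $P$ acts only within $J''$, and $w^\top P=w^\top$. It follows that

$$\Psi(I')+\Psi(I'')-\Psi(I)=\sum_{v\in J''}w_v\Bigl[\mathsf H(P_vX)+\sum_{v'}P_{vv'}\mathsf H(Z_{v'})-\mathsf H(P_vZ)\Bigr].$$

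By (3) and Lemma 9, the bracket is at most $O(k)(1/\Lambda+P_v(J')\ln\Lambda)$. We have $\sum_{v\in J''}w_v\le2\sum_{t\in I''}|S_t|$. Since only ordinary registers can be touched twice, we also have $\sum_{v\in J''}w_vP_v(J')=|J'\cap J''|$. Thus

$$\Psi(I')+\Psi(I'')-\Psi(I)\le O(k)\Bigl(\frac1\Lambda\sum_{t\in I''}|S_t|+|J'\cap J''|\ln\Lambda\Bigr).\tag{5}$$

Sum (5) over all $I$. Each operation lies in at most $\Lambda$ second halves, so the first terms total $O(kW)$.

For the second terms, take $v\in J'\cap J''$. Its last operation in $I'$ and its first in $I''$ are consecutive operations on $v$, and this pair determines $I$. Hence $\sum_I|J'\cap J''|\le W$. Telescoping and applying (4) proves (c), with a constant independent of $u$ and $\Lambda$.

*Part (d).* Each operation is replayed at most $\Lambda$ times, on vectors with $u^{O(1)}$ nonzero entries. The starting sketch of a register in a replay is the one it held before its first operation in that interval. It therefore suffices to record, with each operation, the sketches that its registers held just before it. ∎

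### A.2 Missing proofs from Section 4

**Proof of Proposition 4.** Mistakes on pairs $(i,i)$ are corrupted trials and can be set aside. An item that has not occurred in a mistake has empty tables, and its tokens are in no table. Every layer then votes dissimilar, so its registers need only be allocated at its first mistake.

Let $M_0$ and $M_1$ count the mistakes with feedback similar and dissimilar, respectively. Let $F$ and $D$ be the total sizes of the sets mixed by firings and by refreshes. Each trial takes part in at most one firing, so $F\le M_0$. Also $D\le2sM/u=M/50$. For $M\le N$, the size conditions of Theorem 3 therefore hold. We assume its conclusions, which also give the running time.

We note two invariants.

- No register has more than $\Delta$ links. Indeed, a firing deletes the links of the current trial in every layer, and so leaves each register with fewer than $\Delta$.
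- The links at a register have distinct other ends. Otherwise one sketch would contain disjoint shares of sizes at least $k/2$ and $3k/4$, contradicting Theorem 3(a).

*Step 1: firings are few.* The $\Delta$ sketches mixed by a firing contain disjoint shares of size at least $k/2$. Their union thus has at least $\Delta k/2$ tokens. At most $1.1\Delta k/5$ tokens occur in five or more of the sketches, so at least $\Delta k/4$ occur in between one and four of them. This gives

$$\mathsf H(\bar X_t)\ge\frac k4\ln\frac\Delta4\ge2C_0k\ln\Lambda.$$

Theorem 3(c) yields $2F\ln\Lambda\le\Lambda sB+(F+D)\ln\Lambda$, and so

$$F\le D+\Lambda sB.\tag{6}$$

*Step 2: counting links.* At least $sM_0/2$ links are created. Each has one of four fates.

- At most $sF$ are deleted by firings.
- At most $\Delta\Lambda(F+D)=s(F+D)$ are deleted by rewrites.
- At most $9sM_1$ are deleted because a share shrank. Such a link has lost more than $k/4$ tokens, and a mistake removes at most $2.2k$ tokens per layer.
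- At most $\Delta sB$ remain.

Together with (6), this gives

$$M_0\le6D+18M_1+6\Lambda sB.\tag{7}$$

*Step 3: little mass crosses between classes.* Fix any labeling $y$. Give class $y_i$ to the blocks of the registers of item $i$. Also give class $y_i$ to the spare block of each operation that fires or refreshes a register of $i$. Define the *impurity* of $(j,\sigma)$ as the mass of $Y_{j\sigma}$ on tokens outside class $y_j$, divided by $k$. All impurities start at zero.

Consider an operation performed for item $i$, and suppose that $r$ of the registers in $S$ belong to items outside class $y_i$. Let the impurities in $S$ sum to $f$ beforehand. The new vector has mass at most $k(f+r)/(|S|(1+\rho))$ outside class $y_i$. The impurities in $S$ afterwards therefore sum to at most

$$\frac{f+r}{1+\rho}+r\le\frac f{1+\rho}+2r.$$

For a refresh, $r=0$. For a firing, the $r$ registers correspond to corrupted trials, none of which is ever fired again. So the values of $r$ sum to at most $L$.

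Let $\Theta$ be the total impurity of all outputs of all operations, counting ordinary registers only. Each output is an input to at most one later operation. Hence $\Theta\le\Theta/(1+\rho)+2L$, which gives $\Theta\le4L/\rho$.

Because of the refreshes, a register keeps the same exact vector through at most $u$ mistakes of its item. Summing over all mistakes, both endpoints and all layers, the impurities at the time of the mistake total at most

$$u\Theta\le400sL/\rho.\tag{8}$$

*Step 4: mistaken predictions of similarity.* Divide the mistakes of each item $i$ into consecutive *epochs* of $u$ mistakes, the last possibly shorter. There are at most $B+2M/u$ epochs in total. All tables of $i$ are empty at the start of an epoch, since a refresh rewrites its sketches.

Fix an epoch and a layer. Let $\mathcal A$ list the sketches of the partners of $i$ in the mistakes with feedback similar, and let $\mathcal B$ list those in the mistakes with feedback dissimilar. A token enters the table only from a member of $\mathcal A$, and step 2 of Algorithm 2 removes it only through a member of $\mathcal B$. The number of such removals is thus at most

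$$\operatorname{ov}\Bigl(\sum_{\mathcal A}X,\sum_{\mathcal B}X\Bigr)\le\operatorname{ov}\Bigl(\sum_{\mathcal A}Y,\sum_{\mathcal B}Y\Bigr)+k,$$

by Theorem 3(b). The exact overlap is at most the mass of $\sum_{\mathcal A}Y$ outside class $y_i$, plus the mass of $\sum_{\mathcal B}Y$ inside it. An uncorrupted trial contributes at most $k$ times the partner's impurity. A corrupted trial contributes at most $k$.

On the other hand, each of the $M_1$ mistakes removes at least $0.9k-0.75k=0.15k$ tokens in each of at least $s/2$ layers. Summing over epochs and layers, and using (8),

$$0.075\,skM_1\le k\bigl(s(B+2M/u)+2sL+400sL/\rho\bigr).$$

Therefore $M_1\le28M/u+O(B+L/\rho)$. Substituting this and $D\le M/50$ into (7) gives

$$M\le\Bigl(\frac6{50}+\frac{532}u\Bigr)M+O(\Lambda sB+L/\rho).$$

The coefficient of $M$ on the right is below $1/2$, which proves the bound. The event in Theorem 3 does not depend on $y$, so the bound holds for all labelings. ∎

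**Proof of Proposition 5.** At most $2N$ items receive hash values, and we index them by order of first mistake. With a large enough constant in $m$, a Chernoff bound shows that every two of them collide under at most $1.05m/b$ of the functions, except with probability $2^{-\Lambda}$. Assume this, and assume that all copies meet their guarantees. Each search takes $O(d^2)$ steps, so the time bounds are immediate.

Fix a labeling. Call an edge of $\Gamma$ *bad* if its endpoints have different classes. Each bad edge was inserted on a corrupted trial. Let $m_1$ count the mistakes that insert an edge, $m_2$ those that delete a path, and $m_3$ those made by voting.

*Path deletions.* Such a mistake is either corrupted or deletes a bad edge. Hence $m_2\le L$.

*Votes.* Consider the $d$ items of a completed search. Let $n_{za}$ of them satisfy $g_z(v)=a$. By the Cauchy–Schwarz inequality, at least $d^2/\sum_an_{za}^2$ values of $a$ occur. The mean of $\sum_an_{za}^2$ over $z$ is at most $d+1.05d^2/b$.

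By convexity, a delegate exists in at least a fraction $1/(b/d+1.05)\ge0.9$ of the copies. Both delegates thus exist in a fraction at least $0.8$, and each voting mistake is a mistake for at least $0.4mb$ copies.

Each item can occur in only $m$ copies. A copy receives a corrupted example only if the trial is corrupted or one of its two search paths contains a bad edge. A bad edge accumulates charge at most $2h+2$. Adding the guarantees of all copies gives

$$0.4\,mb\,m_3\le\alpha mB+\beta\,mb\,(2h+3)L.$$

Hence $m_3=O(B+\beta hL)$.

*Insertions.* An edge is inserted only between items at distance greater than $h$, so $\Gamma$ has no cycle of length at most $h+1$.

Suppose that $\Gamma$ had a subgraph of minimum degree at least $4$, and consider that subgraph's most recently inserted edge. Just before the insertion, both endpoints lay in a subgraph of minimum degree at least $3$ with no such cycle. Each endpoint therefore had at least $2^{h/2}\ge d$ items within distance $h/2$. The trial would then have been decided by voting, a contradiction. So $\Gamma$ always has at most $3B$ edges.

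Path deletions remove at most $hm_2$ edges. Each voting mistake distributes total charge at most $2h$, so at most $m_3$ edges are deleted for their charge. Thus $m_1\le3B+hm_2+m_3$, and $M=O(B+\beta hL)$. ∎

### A.3 Missing proofs from Section 5

**Proof of Theorem 6.** We first count cells. The weight of a free vertex is multiplied only when it is below $1$, so it stays below $3/2$. A cell created by a walk therefore has weight in $[1,3)$. A cell being split has weight below $6$, so its outer parts have weight at most $3$. Hence every non-singleton cell gains weight at least $1$ between its creation and its split.

A mistake adds at most $2\gamma$ to the weight of free vertices and at most $8\gamma$ to the weight of cells. So walks create at most $1/2+2\gamma M$ cells, and there are at most $8\gamma M$ splits, each creating at most three cells. In total, at most $1+26\gamma M$ cells ever exist.

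Now fix $y$, and give each cell the class of its first vertex. Call a mistake *misleading* if either

- case (c) occurs and $y_i\ne y_j$, or
- some endpoint has a different class from its cell.

In both situations a tail, together with its cell if it has one, is a connected set containing two classes. It therefore contains an edge of $\Phi^G(y)$. At most one vertex of this set forms a singleton cell, so the weight of at least one endpoint of that edge is multiplied.

Only weights below $4$ are ever multiplied. The number $M'$ of misleading mistakes thus satisfies

$$M'\le2|\Phi^G(y)|\Bigl(1+\frac{\ln8n}{\ln(1+\gamma)}\Bigr)=O(|\Phi^G(y)|\log n).$$

Every mistake in case (c) is corrupted or misleading. So is every mistake that gives $A$ an example corrupted with respect to the classes of the cells. Theorem 2 then gives

$$M\le\alpha(1+26\gamma M)+\beta(L(y)+M').$$

Since $26\alpha\gamma=1/2$, we get $M\le2\alpha+2\beta(L(y)+M')$. Until the first mistake, every prediction is similar. Thus $M\ge1$ forces $L(y)+|\Phi^G(y)|\ge1$, which absorbs the constant $2\alpha$. The failure probability $\Lambda^{O(1)}2^{-\Lambda}$ is at most $1/N$.

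For the running time, store each cell created by a walk as an array, with the prefix sums of its weights at creation. Its descendants are intervals of that array. Keep them in a balanced search tree, each with one scalar multiplier. Locating, reweighting and splitting a cell then take time $O(\log n)$. Walks and tail updates take time $O(\ell)$. ∎

**Proof of Theorem 7.** Let $T$ be the spanning tree and $P$ the path given by its depth-first order. The preceding proof applies to the graph $P$, with one initial cell of weight $1/2$ and no walks.

A depth-first tour crosses every tree edge twice. Between consecutive vertices of $P$ with different classes, it must cross a cut edge of $T$. Hence $|\Phi^P(y)|\le2|\Phi^T(y)|$.

An edge $(i,j)$ belongs to a uniformly random spanning tree with probability $R^G_{i,j}$ [18], so $\mathbb E|\Phi^T(y)|=\varphi$. Taking expectations gives the bound on the good event.

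The failure event adds at most $N\cdot(1/N)=1$. This is absorbed, because either $\varphi+L\ge1$, or $\varphi=L=0$ and no mistake is ever made. ∎
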